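# A Randomized Scaling Algorithm That Minimizes an M-convex Function on a Known Domain with Õ(n^{27/14} log^{15/14} L) Evaluations

Claude

*Autonomous unpublished manuscript*

**SUMMARY** We minimize an M-convex function in $n$ variables whose effective domain has diameter at most $L$. We assume that a feasible vector is given and that membership in the domain can be tested without evaluating the function. A randomized polynomial time algorithm then finds an exact minimizer, with probability at least $2/3$, using $\tilde{\mathrm O}(n^{27/14}(\log L)^{15/14})$ evaluations. For functions closed under the scaling operation, $\tilde{\mathrm O}(n^{25/13+\varepsilon}\log(L/n))$ evaluations suffice for every fixed $\varepsilon>0$. The published bounds are at least quadratic in $n$, even for box-constrained domains. If the domain is unknown, $\Omega(n^2)$ evaluations are necessary.

*key words: M-convex function, scaling algorithm, randomized algorithm, query complexity, group testing.*

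## 1. Introduction

Local optimality of an M-convex function implies global optimality, and this fact underlies the algorithms for minimizing such functions. A vector has $n(n-1)$ neighbors, so a direct check of optimality already takes a quadratic number of evaluations. We show that, when the feasible region is known and not extremely large, the whole minimization can take fewer.

Let $V=\{1,\dots,n\}$. We write $\chi_v$ and $\chi_A$ for the characteristic vectors of $v\in V$ and $A\subseteq V$, and put $x(A)=\sum_{v\in A}x(v)$. The sets of positive and negative coordinates of $x$ are $\operatorname{supp}^+(x)$ and $\operatorname{supp}^-(x)$. A function $f:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ with nonempty effective domain $\operatorname{dom}f=\{x\mid f(x)<+\infty\}$ is *M-convex* if the following holds.

**(M-EXC)** For $x,y\in\operatorname{dom}f$ and $u\in\operatorname{supp}^+(x-y)$, there is $v\in\operatorname{supp}^-(x-y)$ with
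$$f(x)+f(y)\ge f(x-\chi_u+\chi_v)+f(y+\chi_u-\chi_v).$$

Murota [8] introduced this class as an extension of the valuated matroids of Dress and Wenzel [3]. We say that $f$ is *closed under scaling* if $y\mapsto f(x+\alpha y)$ is M-convex for every $x\in\operatorname{dom}f$ and every positive integer $\alpha$.

Throughout, we are given a vector $x_0\in\operatorname{dom}f$ and an integer $L\ge2$ that bounds the $\ell_\infty$-diameter of $\operatorname{dom}f$. The expression $\log(L/n)$ stands for $\max\{1,\log_2(L/n)\}$.

Shioura [13] gave the first polynomial time minimization algorithm. Moriguchi, Murota and Shioura [6] proved a proximity theorem and used it to minimize functions closed under scaling with $\mathrm O(n^3\log(L/n))$ evaluations. Tamura [16] and Shioura [14] obtained the same bound for all M-convex functions, and [14] also gives the bound
$$\mathrm O\big((n^3+n^2\log(L/n))\lceil\log(L/n)/\log n\rceil\big).$$
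When the domain is the intersection of a box with a hyperplane, $\mathrm O(n^2\log(L/n))$ evaluations suffice ([14]; see [15, Theorem 2.8]). More recent work speeds up steepest descent by predictions [11] and by long steps [12]. To our knowledge, no published algorithm is subquadratic in $n$ and polynomial in $\log L$, even on a box.

We call the domain *known* if membership in it can be tested without evaluating $f$. This holds for the separable, quadratic and laminar examples of [6] restricted to any box, and for the test problems used there. For a known domain we prove the following. Here $\tilde{\mathrm O}$ hides factors polynomial in $\log(n\log L)$, and $\varepsilon>0$ is any constant.

1. Every M-convex function can be minimized with $\tilde{\mathrm O}(n^{27/14}(\log L)^{15/14})$ evaluations (Theorem 5.3). This improves on $n^2\log(L/n)$ by a power of $n$ whenever $\log L\le n^{1-\varepsilon}$.
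2. A function closed under scaling can be minimized with $\tilde{\mathrm O}(n^{25/13+\varepsilon}\log(L/n))$ evaluations (Theorem 5.5). The corresponding exponent in [6, Theorem 4.4] is $3$.
3. Any exponent $a\in[1,2)$ attainable on $0$–$1$ vectors, by an algorithm that only adds, subtracts and compares function values, carries over to arbitrary $L$ at the cost of a factor $\tilde{\mathrm O}(n^{\varepsilon}(\log L)^{\mathrm O(1/\varepsilon)})$ (Theorem 5.6).

Unlike those of [6], [14] and [16], our algorithms are randomized, and succeed with probability at least $2/3$. The bounds count evaluations of $f$. Membership tests and other operations are polynomial in number, and we claim no improvement for them. The assumption on the domain cannot be dropped (Example 2.3).

There are two main ingredients. First, if the lower bounds on the variables are shifted at random, an optimal allocation of the remaining units uses few coordinates, however large the scale (Theorem 3.3). Second, the elements that improve such an allocation can be listed without trying all exchanges (Theorem 4.6).

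Several ideas come from earlier work. The first ingredient exploits memorylessness, as do the exponential shifts of Miller, Peng and Xu [5]. The second is a form of group testing [2]. We combine them through the sampling method of Clarkson [1] and Karger, Klein and Tarjan [4], and the minimizer cuts of [13].

## 2. An Order Associated with an M-convex Function

All vectors in $\operatorname{dom}f$ have the same component sum $\beta$. Put $H=\{x\in\mathbf Z^V\mid x(V)=\beta\}$. In this section we replace $f$ by a total order on all of $H$.

We use the following facts [9, Theorem 6.13]. Adding a separable convex function, restricting to a box, and taking the integer infimal convolution with another M-convex function all preserve M-convexity, provided that the result has nonempty domain and does not take the value $-\infty$.

For $x\in H$, define
$$\delta(x)=\min\Big\{\sum_{v\in V}v\,|x(v)-y(v)|\ \Big|\ y\in\operatorname{dom}f\Big\}.$$
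The objective is an M-convex function of $y\in\operatorname{dom}f$. If it had two minimizers, (M-EXC) would give two that differ by $\chi_u-\chi_v$. Their values would differ by $\pm u\pm v\ne0$. Hence there is a unique minimizer $\pi(x)$. The algorithm of [13] computes it in polynomial time from membership tests alone.

For $x,y\in H$, write $x\prec y$ if
$$\big(\delta(x),\,f(\pi(x)),\,x(1),\dots,x(n)\big)$$
is lexicographically smaller than the corresponding vector for $y$. A *comparison* in this order takes at most two evaluations of $f$. The least element of $H$ is a minimizer of $f$.

**Lemma 2.1:** The order $\prec$ has the following property.

**(EXC)** For $x,y\in H$ and $u\in\operatorname{supp}^+(x-y)$, there is $v\in\operatorname{supp}^-(x-y)$ such that $x-\chi_u+\chi_v\prec x$ or $y+\chi_u-\chi_v\prec y$.

*Proof.* Let $\kappa$ exceed the difference between any two finite values of $f$. The infimal convolution of $f$ with the function $\kappa\sum_v v|y(v)|$ on $\{y\mid y(V)=0\}$ is $\tilde f(x)=\kappa\delta(x)+f(\pi(x))$. Thus $\tilde f$ is M-convex on $H$, and $\prec$ orders vectors by $\tilde f$, with ties broken lexicographically.

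Take $v$ from (M-EXC) for $\tilde f$. If both alternatives fail, then neither exchange changes the value of $\tilde f$. Both $\chi_v-\chi_u$ and $\chi_u-\chi_v$ are then lexicographically positive, which is impossible. □

Property (EXC) is the semistrict quasi M-convexity of [10], stated for a total order.

**Example 2.2** (Box constraints)**:** Suppose that $\operatorname{dom}f$ is the intersection of $H$ with a box. To find $\pi(x)$, move each coordinate of $x$ to the nearest point of its interval. Then restore the sum $\beta$, using the coordinates of smallest index first. This takes $\mathrm O(n)$ time.

**Example 2.3** (Unknown domains)**:** Let $f_0$ have domain $\{0\}$ and value $0$. For $u\ne v$, obtain $f_{uv}$ by adding the point $\chi_v-\chi_u$ with value $-1$. These functions are M-convex and closed under scaling. An algorithm that only evaluates the function, and is correct with probability $2/3$, must query each point $\chi_v-\chi_u$ with probability at least $1/3$ on input $f_0$. It therefore needs $\Omega(n^2)$ evaluations.

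## 3. Theorems on Restricted Minimizers

We abbreviate $A\cup\{u\}$ and $A\setminus\{u\}$ to $A+u$ and $A-u$.

### 3.1 Minimizers above a Lower Bound

The *deficiency* of $z\in\mathbf Z^V$ is $\operatorname{def}(z)=\beta-z(V)$. Let $\operatorname{def}(z)\ge1$ and $\emptyset\ne R\subseteq V$. A vector $x\in H$ is *feasible for* $(z,R)$ if $x\ge z$ and $x=z$ outside $R$. Let $x[z,R]$ be the least feasible vector, and put
$$S[z,R]=\operatorname{supp}^+(x[z,R]-z).$$
An element $v$ is *improving for* $(x,S)$ if $x+\chi_v-\chi_u\prec x$ for some $u\in S$.

The first two lemmas are forms of the local optimality criterion [8] and the minimizer cut theorem [13].

**Lemma 3.1:** Let $x$ be feasible for $(z,R)$, let $S=\operatorname{supp}^+(x-z)$, and let $I$ be the set of elements of $R$ that are improving for $(x,S)$. Then $x[z,R]=x[z,S\cup I]$. Moreover, $x=x[z,R]$ if and only if $I=\emptyset$.

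*Proof.* Put $x'=x[z,R]$ and take $v\in\operatorname{supp}^+(x'-x)$. Property (EXC) gives an element $u\in\operatorname{supp}^-(x'-x)\subseteq S$. The vector $x'-\chi_v+\chi_u$ is feasible and so does not precede $x'$. Hence $x+\chi_v-\chi_u\prec x$.

Thus $\operatorname{supp}^+(x'-x)\subseteq I$. This proves the first assertion and shows that $I=\emptyset$ implies $x=x'$. The converse is clear. □

**Lemma 3.2:** Suppose that $z'\ge z$, that $z'=z$ outside $R$, and that $\operatorname{def}(z')\ge1$. Then $x[z,R](v)\ge x[z',R](v)$ for all $v\in S[z',R]$.

*Proof.* Put $x=x[z,R]$ and $x'=x[z',R]$, and suppose that $x'(v)>x(v)$. For every $u\in\operatorname{supp}^-(x'-x)$, the vector $x'-\chi_v+\chi_u$ is feasible for $(z',R)$, and $x+\chi_v-\chi_u$ is feasible for $(z,R)$. This contradicts (EXC). □

The next theorem shows that, for a random lower bound, $q\alpha$ units are placed on only $\mathrm O(q)$ coordinates on average, independently of $\alpha$. Let $\Omega_h$ be the set of nonnegative integer vectors that are supported on $R$ and have sum $h$.

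**Theorem 3.3:** Let $r=|R|\ge2$, let $q$ and $\alpha$ be positive integers, and let $g\in\mathbf Z^V$ satisfy $g(V)=\beta+r\alpha-q\alpha$. Choose $\zeta$ uniformly from $\Omega_{r\alpha}$. Then $\operatorname{def}(g-\zeta)=q\alpha$, and the following hold.

(i) $\mathbf E\,|S[g-\zeta,R']|\le3q$ for every nonempty $R'\subseteq R$.

(ii) $\Pr[\zeta(v)\ge h]\le e^{-h/(4\alpha)}$ for every $v\in R$ and every integer $h\ge0$.

*Proof.* (i) Put $D=q\alpha$. Define the *type* of $\zeta\in\Omega_{r\alpha}\cup\Omega_{r\alpha+D}$ to be the pair
$$\big(x[g-\zeta,R'],\ S[g-\zeta,R']\big).$$
Fix a type $(x,S)$ that occurs in $\Omega_{r\alpha}$.

The optimality criterion of Lemma 3.1 depends only on $x$, $S$ and $R'$. Hence $\zeta$ has this type exactly when $g-\zeta=x-y$ for a vector $y$ that is positive on $S$ and zero elsewhere. The conditions on $y$ are
$$y(v)\ge\max\{1,\,x(v)-g(v)\}\qquad(v\in S),$$
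together with $y(S)=D$ for $\Omega_{r\alpha}$, or $y(S)=2D$ for $\Omega_{r\alpha+D}$.

Let $c$ be the sum of these lower bounds, so that $|S|\le c\le D$. The ratio of the numbers of solutions in the two cases is
$$\binom{2D-c+|S|-1}{|S|-1}\Big/\binom{D-c+|S|-1}{|S|-1}=\prod_{i=1}^{|S|-1}\frac{2D-c+i}{D-c+i}\ge2^{|S|-1}.$$
Summing over types gives
$$\mathbf E\,2^{|S|-1}\le\frac{|\Omega_{r\alpha+D}|}{|\Omega_{r\alpha}|}=\prod_{i=1}^{r-1}\Big(1+\frac{D}{r\alpha+i}\Big)\le e^q .$$
By Jensen's inequality, $\mathbf E|S|\le1+q/\ln2\le3q$.

(ii) The probability is zero if $h>r\alpha$. Otherwise it equals
$$\frac{|\Omega_{r\alpha-h}|}{|\Omega_{r\alpha}|}=\prod_{i=1}^{r-1}\Big(1-\frac h{r\alpha+i}\Big)\le\exp\Big(-\frac{h(r-1)}{r(\alpha+1)}\Big)\le e^{-h/(4\alpha)}.\qquad\square$$

### 3.2 Minimizers among Simultaneous Exchanges

Fix $x\in H$ and disjoint sets $U,C\subseteq V$. We call their elements *rows* and *columns*, respectively. For $A\subseteq U$ and $Z\subseteq C$ with $|A|=|Z|$, put
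$$[A,Z]=x+\chi_A-\chi_Z.$$
For $J\subseteq C$ with $|J|\ge|A|$, let $Y(A,J)$ be the set $Z\subseteq J$ for which $[A,Z]$ is least. The element of $Y(\{u\},C)$ is the *best column* of the row $u$.

The following monotonicity is familiar from valuated bimatroids (cf. [7]).

**Lemma 3.4:** If $A\subseteq A'$, $J'\subseteq J$ and $|J'|\ge|A'|$, then $Y(A,J)\cap J'\subseteq Y(A',J')$.

*Proof.* Put $Z=Y(A,J)$ and $Z'=Y(A',J')$, and suppose that $t\in(Z\cap J')\setminus Z'$. The vector $[A',Z']-[A,Z]$ is positive at $t$ and has negative support $Z'\setminus Z$. By (EXC), some $t'\in Z'\setminus Z$ satisfies $[A',Z'+t-t']\prec[A',Z']$ or $[A,Z-t+t']\prec[A,Z]$. Both contradict minimality. □

Thus adding a row to $A$ adds one column to $Y(A,J)$. Also $Y(A,J+j)\subseteq Y(A,J)+j$. A column can therefore be inserted with $|A|$ comparisons, and $Y(A,J)$ can be computed with $|A||J|$ comparisons.

A *test* is a triple $(T,K,b)$ with $T\subseteq U$, $K\subseteq C$, $b\in C\setminus K$ and $|T|=|K|+1$. A column $j$ *passes* the test if $j\notin K+b$ and $[T,K+b]\prec[T,K+j]$. This single comparison can rule out $j$ for many rows at once.

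**Lemma 3.5:** Suppose that $j$ passes $(T,K,b)$. Let $u\in T$ satisfy $Y(T-u,X)=K$ for some $X$ with $K+b+j\subseteq X\subseteq C$. Then $j$ is not the best column of $u$.

*Proof.* By Lemma 3.4, $Y(T,X)=K+t$ for some $t$. Since $j$ passes, $t\ne j$. If $j$ were the best column of $u$, Lemma 3.4 would give $j\in Y(T,X)$. □

## 4. Finding Improving Elements by Group Tests

This section solves the following problem with a subquadratic number of comparisons.

**IMP($k$):** Given $x\in H$ and disjoint sets $U,C\subseteq V$ of size at most $k$, list the elements of $U$ that are improving for $(x,C)$.

It suffices to find the best column of every row. To *examine* a pair $(u,j)$ is to compare $j$ with the best column recorded so far for $u$, and to update the record. We remove rows and columns while examining only a small fraction of their pairs.

There are two ways to make progress. If many rows favor the same columns, random groups of rows yield tests, and we remove rows. Otherwise most rows can be given nearly private columns. We then build tests one row at a time, and remove columns.

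### 4.1 Parameters and Sampling

Let $s$ be a sufficiently large integer, and put
$$\lambda=\lceil\ln^2s\rceil,\qquad M=s^5,\qquad d=s^6,\qquad p=s^{-6},\qquad w=40s^7.$$
In Sections 4.1–4.4, $U$ and $C$ are the current sets of rows and columns, and
$$130s^8\le|U|\le s^9,\qquad s^{13}<|C|\le2s^{13}.\tag{1}$$

An event is *negligible* if its probability is $s^{-\omega(1)}$. We perform polynomially many random experiments in $s$, so all the negligible events below have a negligible union. In the analysis, a run is regarded as stopped and failed at the first such event.

A *sample* contains each column independently with probability $p$. Its size is $\Theta(s^7)$, apart from a negligible event.

We also use *approximate counting*. To distinguish a subset of size at most $h$ from one of size at least $2h$, inspect each element of the ground set with probability $\lambda/h$, and compare the number of members found with $3\lambda/2$. By Chernoff's bound, an error is negligible.

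Next, consider a finite sequence of events. Let $X$ be the number that occur, and let $\Lambda$ be the sum of their conditional probabilities given the past. The processes $2^Xe^{-\Lambda}$ and $2^{-X}e^{\Lambda/2}$ are supermartingales. Hence the events
$$\{X\ge\lambda,\ \Lambda\le\lambda/5\}\qquad\text{and}\qquad\{X<\lambda,\ \Lambda\ge4\lambda\}\tag{2}$$
are negligible.

We say that $(A,J)$ *catches* the column $j$ if $j\in Y(A,J+j)$.

**Lemma 4.1:** Fix $A\subseteq U$ with $|A|\le2M$, and let $J$ be a sample. For $Z\subseteq C$ with $|Z|=|A|$, put
$$C_Z=\{t\in C\setminus Z\mid Y(A,Z+t)=Z\}.$$
Conditional on $Y(A,J)=Z$, the set $J\setminus Z$ lies in $C_Z$ and contains each of its elements independently with probability $p$. The caught columns are those outside $C_Z$. Apart from a negligible event, there are $\mathrm O(\lambda s^{11})$ of them.

*Proof.* By Lemma 3.4, $Y(A,J)=Z$ if and only if $Z\subseteq J\subseteq Z\cup C_Z$. This gives the first two assertions.

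If at least $\lambda M/p$ columns lie outside $Z\cup C_Z$, then $\Pr[Y(A,J)=Z]\le e^{-\lambda M}$. There are only $e^{\mathrm O(M\ln s)}$ sets $Z$, so a union bound gives the last assertion. □

### 4.2 Assigning Columns to Rows

**Procedure ASSIGN**

S0: Choose $i$ uniformly from $\{M-1,\dots,2M-2\}$, a uniform $i$-subset $P$ of $U$, and a sample $J$. Put $Z:=Y(P,J)$, and define $C_Z$ as in Lemma 4.1 with $A=P$. A row $u\notin P$ *prefers* $t$ to $t'$ if $[P+u,Z+t]\prec[P+u,Z+t']$.

S1: For each $u\in U\setminus P$, draw an independent sample $J_u$, and let $b(u)$ be its most preferred column in $J_u\cap C_Z$. For $t\in C_Z$, let $N(t)$ denote the set of rows $u\notin P$ that prefer no column of $J_u\cap C_Z$ to $t$.

S2: Starting from $U\setminus P$, discard each row $v$ whose column $b(v)$ is assigned to more than $\lambda$ rows. By approximate counting, also discard the rows $v$ with $|N(b(v))|\ge4d$, sparing those with $|N(b(v))|\le2d$.

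S3: For each row $u$ left by S2, count approximately the rows $v$ left by S2 for which $u\in N(b(v))$. Discard $u$ if there are at least $8sd$, and spare it if there are at most $4sd$.

S4: Set aside one remaining row $u_0$, and let $U^*$ be the set of the others. Report *success* if $|U\setminus U^*|\le10s^8$. □

The procedure does not change $U$ or $C$. One comparison decides whether $u\in N(t)$. Two rows $u,v\in U^*$ *conflict* if $u\in N(b(v))$ or $v\in N(b(u))$. Rows with the same assigned column conflict. Each row of $U^*$ conflicts with at most $4d+8sd\le w$ rows.

A row $u\notin P$ is *crowded for* $(P,J)$ if at least $d/4$ other rows $v\notin P$ satisfy $Y(P+v,J)=Y(P+u,J)$. Let $\sigma=\sigma(U,C)$ be the expected number of crowded rows for the pair drawn in S0.

**Lemma 4.2:** ASSIGN uses $\tilde{\mathrm O}(s^{16})$ comparisons. If $\sigma\le s^8$, it succeeds with probability at least $1/2$.

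*Proof.* To find $b(u)$, sort $J_u\setminus Z$ by preference and scan it until a member of $C_Z$ appears. Sorting takes $\tilde{\mathrm O}(s^9\cdot s^7)$ comparisons in total. A test for membership in $C_Z$ takes $\mathrm O(M)$ comparisons, and we store its answer. There is at most one positive answer per row, and by Lemma 4.1 there are $\tilde{\mathrm O}(s^{11})$ negative ones. So these tests take $\tilde{\mathrm O}(s^{16})$ comparisons. The other steps take $\tilde{\mathrm O}(s^{12})$.

For the second assertion, condition on $P$ and $Z$. For $t\in C_Z$, put $\mu(t)=\mathbf E|N(t)|$, and call $t$ *heavy* if $\mu(t)>d$. The expected number of rows $u$ with $b(u)=t$ is $p\mu(t)$.

Let $X_t$ be the number of rows $u$ with $Y(P+u,J)=Z+t$. By Lemma 4.1, $J\setminus Z$ is distributed like each $J_u\cap C_Z$. Hence $\mathbf EX_t=p\mu(t)$ as well. Since $X_t=0$ unless $t\in J$,
$$\mathbf E\big[X_t\,\mathbf 1\{X_t\ge\mu(t)/2\}\big]\ge p\mu(t)/2.$$
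If $t$ is heavy and $X_t\ge\mu(t)/2$, all the rows counted by $X_t$ are crowded.

Sum over heavy $t$ and remove the conditioning. The expected number of rows assigned a heavy column is then at most $2\sigma$. With probability at least $3/4$, there are at most $8s^8$ such rows.

The samples $J_u$ are independent, and $pd=1$. Hence, apart from a negligible event, every non-heavy column $t$ satisfies $|N(t)|\le2d$ and is assigned to at most $\lambda$ rows. So S2 discards only rows with heavy columns. Step S3 discards at most $s^9\cdot4d/(4sd)=s^8$ rows. Since $|P|+1\le s^8$, the assertion follows. □

### 4.3 Removing Rows

**Procedure ROW_STEP**

S0: Draw $\lambda^2s$ independent pairs $(G,J)$, each consisting of a uniform $2M$-subset of $U$ and a sample. Call a column *exceptional* if one of these pairs catches it.

S1: Order $U$ at random and cut it into consecutive groups of $2M$ rows, ignoring an incomplete last group. Give each group an independent sample $J$. In each group, mark each of the last $M$ positions independently with probability $s^{-2}$.

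S2: For each row $v$ in a marked position, let $T$ be the set of rows of its group up to and including $v$. Form the test $(T,K,b)$ with $K=Y(T-v,J)$ and $K+b=Y(T,J)$, and apply it to all columns. The test *covers* a row $u\in T$ if $Y(T-u,J)=K$.

S3: For each covered row $u$, choose one test that covers it. Examine $(u,j)$ for every column $j$ that is exceptional or fails this test. Remove $u$ from $U$. □

**Lemma 4.3:** ROW_STEP has the following properties.

(i) It uses $\tilde{\mathrm O}(s^{20})$ comparisons, plus $\tilde{\mathrm O}(s^{12})$ for each row removed.

(ii) For a fixed row $u$ with best column $j$, the probability that $u$ is removed without $(u,j)$ being examined is at most $1/(\lambda^2s)$.

(iii) If $\sigma>s^8$, it removes at least $s^8/16$ rows in expectation.

*Proof.* (i) Step S0 takes $\mathrm O(\lambda^2sM|C|)=\tilde{\mathrm O}(s^{19})$ comparisons. Apart from a negligible event, there are $\mathrm O(s^7)$ marked positions. Each takes $\mathrm O(Ms^7+M^2+|C|)=\mathrm O(s^{13})$ comparisons.

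A column that fails a test is caught by $(T,J)$. By Lemma 4.1, therefore, S3 examines $\tilde{\mathrm O}(s^{12})$ pairs per removed row.

(ii) Let $\rho$ be the probability that one pair drawn in S0 catches $j$. Suppose that $j$ passes a test covering $u$, in a group $G$ with sample $J$. Lemma 3.5 with $X=J+j$ shows that $(T-u,J)$ catches $j$. By Lemma 3.4, so does $(G-u,J)$.

Given that $u$ lies in a group, $G-u$ is a uniform $(2M-1)$-subset of $U-u$. A uniform $2M$-subset of $U$ contains such a set: delete $u$ if it is present, and a random element otherwise. Hence $(G-u,J)$ catches $j$ with probability at most $\rho$.

Step S0 is independent of S1. The probability in question is thus at most $\rho(1-\rho)^{\lambda^2s}\le1/(\lambda^2s)$.

(iii) Fix $u$. With probability at least $1/3$, it lies in the first half of a complete group. Condition on such a position. Let $r_1,\dots,r_{2M-1}$ be the other rows of the group in order, and put $P_i=\{r_1,\dots,r_i\}$.

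Consider the indices $M-1\le i\le2M-2$. Call $i$ *crowded* if $u$ is crowded for $(P_i,J)$. Call it a *hit* if the position of $r_{i+1}$ is marked and
$$Y(P_i+r_{i+1},J)=Y(P_i+u,J).$$
A hit gives a test that covers $u$.

Given $J$, the rows $r_1,\dots,r_i$ and the earlier marks, a crowded index is a hit with probability at least
$$\frac{d}{4s^9}\cdot\frac1{s^2}=\frac1{4M}.$$
Let $h$ be the probability that there is a hit. The expected number of crowded indices not preceded by a hit is at most $4Mh$. The expected number of other crowded indices is at most $Mh$. Therefore
$$h\ge\frac1{5M}\sum_i\Pr[i\text{ is crowded}].$$
The right-hand side is at least one fifth of the probability that $u$ is crowded in S0 of ASSIGN. Summing over $u$ gives at least $\sigma/15-\mathrm o(1)$ removed rows in expectation. □

### 4.4 Removing Columns

The next procedure follows a successful call of ASSIGN. By (1), we then have $|U^*|\ge120s^8=3sw$.

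**Procedure COLUMN_STEP**

S0: Declare all rows of $U^*$ *active*.

S1: While at least $3sw$ rows are active, build a *chain* $u_1,\dots,u_s$ as follows. Let $E_1$ be the set of active rows, and put $T_1:=P+u_0$ and $K_1:=Z$. For $i=1,\dots,s$, perform the following *draw*.

- Order the rows $v\in E_i$ increasingly by $[T_i,K_i+b(v)]$, breaking ties by index. Choose an initial segment $W_i$ with $w\le|W_i|\le2w$.
- Choose $u_i$ uniformly from $W_i$. Put $b_i:=b(u_i)$, $T_{i+1}:=T_i+u_i$ and $K_{i+1}:=K_i+b_i$.
- Let $E_{i+1}$ consist of the rows of $E_i\setminus W_i$ that do not conflict with $u_i$.

The test of the chain is $(T_s,K_s,b_s)$. After the chain is built, deactivate every row that has now occurred in $\lambda$ chains.

S2: For $u,v\in U^*$, let $c(u,v)$ be the number of draws, over all chains, at which $u\in W_i$ and $v\notin E_i\setminus W_i$. By approximate counting on one common random set of draws, *flag* the pairs with $c(u,v)\ge2w$, and no pair with $c(u,v)\le w$.

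S3: For each row $v$ that is still active, apply all the tests to $b(v)$. For each $u\in U$, examine $(u,b(v))$ unless all of the following hold:

- $u$ occurs in $\lambda$ chains, and never as the last row;
- $b(v)$ passes the tests of all these chains;
- $(u,v)$ is not flagged.

Finally, remove from $C$ the columns $b(v)$ of the active rows $v$. □

The procedure is well defined. Each draw removes at most $3w$ rows from $E_i$, so $|E_i|\ge3w$ for $i\le s$. Also $b(v)\notin K_i$ for $v\in E_i$, because rows with the same column conflict.

**Lemma 4.4:** Apart from a negligible event, COLUMN_STEP uses $\tilde{\mathrm O}(s^{16})$ comparisons, removes at least $s^8/\lambda$ columns, and examines every pair $(u,j)$ in which $j$ is removed and is the best column of $u$.

*Proof.* We begin with the last assertion.

**Claim 1:** Consider a chain, an index $i<s$, and a column $j=b(v)$ with $v\in U^*$. Suppose that $j$ passes the test of the chain, that $v\in E_i\setminus W_i$, and that $u_l\notin N(j)$ for $i<l<s$. Then $j$ is not the best column of $u_i$.

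[Proof of Claim 1] Put $X=K_s+b_s+j$. Since $X\setminus Z\subseteq C_Z$, we have $Y(P,X)=Z$.

We show by induction that $Y(T_l,X)=K_l+b_l$ for $l\le i$. By Lemma 3.4, $Y(T_l,X)$ contains $K_l$. Its one further column lies in $\{b_l,\dots,b_s,j\}$. The rows $u_{l+1},\dots,u_s$ and $v$ belong to $E_l\setminus W_l$, so they come after $u_l$ in the order of $E_l$. The further column is therefore $b_l$.

Now let $i<l<s$. The row $u_l$ conflicts with no other row of the chain, and $u_l\notin N(j)$. Hence it prefers $b_l$ to every other column of $X\setminus Z$. That is, $Y(P+u_l,X)=Z+b_l$.

The set $T_s-u_i$ contains $T_i$ and each of these sets $P+u_l$. By Lemma 3.4, $Y(T_s-u_i,X)\supseteq K_s$. The two sets have the same size, so they are equal, and Lemma 3.5 applies. [End of Proof for Claim 1]

Fix $u,v\in U^*$. Call a draw an *accident* if one of the following holds:

(a) $u_i=u$ and $v\notin E_i\setminus W_i$;

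(b) $u$ occurs earlier in the current chain, and $u_i\in N(b(v))$.

Given the history up to the choice of $W_i$, the conditional probabilities of (a) sum to at most $c(u,v)/w$. Those of (b) sum to at most $\lambda s\cdot4d/w=\lambda/10$. If $(u,v)$ is not flagged, the total is at most $2+\lambda/10\le\lambda/5$.

Suppose that $b(v)$ is the best column of $u$ and that S3 skips this pair. By Claim 1, each of the $\lambda$ chains containing $u$ has an accident. By (2), this is negligible. A union bound over $u$ and $v$ proves the last assertion of the lemma.

We turn to the cost. Say that a chain *loses* $v$ if $v\notin E_{s+1}$.

**Claim 2:** Apart from a negligible event, a row $v$ that is active at the end is lost by at most $9\lambda w$ chains.

[Proof of Claim 2] Whenever $v\in W_i$, it is chosen with probability at least $1/(2w)$. It was chosen fewer than $\lambda$ times. By (2), it belonged to $W_i$ at most $8\lambda w$ times.

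Otherwise a chain loses $v$ only by containing a row that conflicts with it. There are at most $w$ such rows, and each occurs in at most $\lambda$ chains. [End of Proof for Claim 2]

There are at most $\lambda s^9$ draws, and hence at most $\lambda s^8$ chains. Fix a row $v$ that is active at the end. If a chain does not lose $v$, then $b(v)$ passes its test. Thus every row $u$ examined with $b(v)$ is of one of the following kinds.

- It lies outside $U^*$ or is still active. There are $\mathrm O(s^8)$ such rows.
- It is last in some chain. There are at most $\lambda s^8$ such rows.
- It occurs in a chain that loses $v$. There are at most $9\lambda sw$ such rows.
- The pair $(u,v)$ is flagged. Claim 2 gives $\sum_uc(u,v)\le9\lambda w\cdot s\cdot2w$, so there are at most $18\lambda sw$ such rows.

So $v$ requires $\tilde{\mathrm O}(s^8)$ comparisons in S3. The number of rows active at the end lies between $3sw-s$ and $3sw$. Hence S3 takes $\tilde{\mathrm O}(s^{16})$ comparisons. Each column is assigned to at most $\lambda$ rows of $U^*$, so at least $s^8/\lambda$ columns are removed.

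It remains to implement S1 and S2. We do not list $E_i$ or $W_i$, but store only the last row of $W_i$. Membership in either set can then be decided with $\mathrm O(s)$ comparisons.

To choose $W_i$, select each active row with probability $\lambda/w$, sort the selected rows that lie in $E_i$, and end $W_i$ at the $\lceil3\lambda/2\rceil$-th of them. Apart from a negligible event, $w\le|W_i|\le2w$. Then choose $u_i$ by rejection sampling from the active rows. A draw takes $\tilde{\mathrm O}(s\cdot s^9/w)=\tilde{\mathrm O}(s^3)$ comparisons, so S1 takes $\tilde{\mathrm O}(s^{12})$.

Step S2 inspects $\tilde{\mathrm O}(s^2)$ draws. For each, it lists $E_i$ and $W_i$ with $\mathrm O(s^{10})$ comparisons. □

### 4.5 Combining the Two Steps

The following procedure takes sets with $|U|\le s^9$ and $|C|\le2s^{13}$.

**Procedure REDUCE**

S1: If $|C|\le s^{13}$, stop. If $|U|<130s^8$, examine all pairs in $U\times C$, remove all rows, and stop.

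S2: Call ASSIGN until it succeeds, at most $\lambda$ times. On success, call COLUMN_STEP. Otherwise call ROW_STEP. Go to S1. □

The procedure gives up if it would call ROW_STEP more than $\lambda s$ times, or exceed the bound on comparisons in the next lemma.

**Lemma 4.5:** REDUCE uses $\tilde{\mathrm O}(s^{21})$ comparisons. Fix a row $u$ with best column $j$. The probability that the procedure gives up, or that $(u,j)$ leaves $U\times C$ unexamined, is $\mathrm O(1/\lambda)$.

*Proof.* There are at most $\lambda s$ row steps, and by Lemma 4.4 there are $\mathrm O(\lambda s^5)$ column steps. By Lemmas 4.2–4.4, apart from a negligible event, the number of comparisons is
$$\tilde{\mathrm O}(s^5\cdot s^{16}+s\cdot s^{20}+s^9\cdot s^{12}+s^8\cdot s^{13})=\tilde{\mathrm O}(s^{21}).$$

When $\sigma\le s^8$, a row step occurs with probability at most $2^{-\lambda}$, which is negligible. By Lemma 4.3 (iii), the expected number of other row steps is at most $16s$. By Markov's inequality, the procedure gives up with probability $\mathrm O(1/\lambda)$.

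By Lemma 4.3 (ii), the row steps together lose $(u,j)$ with probability at most $1/\lambda$. The column steps lose it with negligible probability. □

**Theorem 4.6:** IMP($k$) can be solved with probability at least $2/3$ using $\tilde{\mathrm O}(k^{25/13})$ comparisons.

*Proof.* First suppose that $|U|\le s^9$ and $|C|\le2s^{13}$. If $s$ is below a large constant $s_0$, examine all pairs. Otherwise run REDUCE and put $s'=\lceil0.95s\rceil\le0.96s$. We have $s^{13}\le2s'^{13}$ and $s^9\le2s'^9$. So we may split the remaining rows into two sets and recurse on each with parameter $s'$.

Since $2\cdot0.96^{21}<1$, the total number of comparisons is $\tilde{\mathrm O}(s^{21})$. A fixed row follows one branch of the recursion, along which $\ln s$ decreases by at least $0.04$ per level. By Lemma 4.5, its best column is missed with probability
$$\sum\mathrm O(1/\ln^2s)=\math{O}(1/\ln s_0)\le1/2 .$$

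For IMP($k$), take $s=\lceil k^{1/13}\rceil$ and split $U$ into at most $s^4$ sets of size at most $s^9$. Run the recursion $\mathrm O(\log k)$ times on each set, keeping the records. With probability at least $2/3$, every row finds its best column. One further comparison per row, with $x$, decides whether it is improving. The total is $\tilde{\mathrm O}(s^{25})$. □

## 5. Minimization Algorithms of an M-convex Function

We consider the following problem.

**MIN($r$):** Given $z$ with $1\le\operatorname{def}(z)\le nL$ and a nonempty set $R$ with $|R|\le r$, compute $x[z,R]$.

The least element of $H$ is $x[x_0-L\chi_V,V]$. Hence one instance of MIN($n$) minimizes $f$.

Both MIN and IMP have unique answers. A majority vote among $\mathrm O(\log(1/\eta))$ runs therefore reduces an error probability of $1/3$ to $\eta$.

### 5.1 A Previous Algorithm

The following is a version of the quadratic method for box constraints [14].

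**Algorithm BASIC**

S0: Put $l:=z$.

S1: If $\operatorname{def}(l)=0$, stop [$l=x[z,R]$].

S2: Obtain $z'$ by adding $\operatorname{def}(l)-1$ units to $l$, spread as evenly as possible over $R$. Find the $v\in R$ for which $z'+\chi_v$ is least. Put $l(v):=z'(v)+1$ and go to S1. □

**Lemma 5.1:** BASIC solves MIN($r$) with $\mathrm O(r^2\log(nL))$ comparisons.

*Proof.* By Lemma 3.2, $z\le l\le x[z,R]$ throughout. An iteration takes at most $r$ comparisons and decreases $\operatorname{def}(l)$ by at least $\operatorname{def}(l)/r$. □

### 5.2 Randomized Scaling Algorithms

BASIC spends about $r$ comparisons to remove a $1/r$ fraction of the deficiency. The next algorithm removes about a $k/r$ fraction in each round, up to logarithmic factors. Let
$$r=|R|,\qquad\nu=\lceil\log_2r\rceil,\qquad30\nu\le k\le r,\qquad q=\lfloor k/(30\nu)\rfloor,$$
and fix an element $o\in R$.

**Algorithm RANDOM_SCALING**

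S0: Put $l:=z$.

S1: Put $E:=\operatorname{def}(l)$. If $E=0$, stop [$l=x[z,R]$]. Otherwise put $\alpha:=\lfloor E/(8\nu r)\rfloor$.

S2: If $\alpha=0$, put $D:=\min\{E,q\}$ and $z':=l+(E-D)\chi_o$. Otherwise put $D:=q\alpha$ and
$$g:=l+8\nu\alpha\chi_R+(E-8\nu r\alpha+r\alpha-D)\chi_o,$$
choose $\zeta$ uniformly from $\Omega_{r\alpha}$, and put $z':=g-\zeta$. If $z'\not\ge l$, go to S1.

S3: Order $R$ at random, and let $R_i$ consist of its first $\min\{2^i,r\}$ elements. Put $x:=x[z',R_0]$. For $i=0,\dots,\nu-1$, do the following.

- Put $S:=\operatorname{supp}^+(x-z')$.
- List the set $I$ of elements of $R_{i+1}\setminus R_i$ that are improving for $(x,S)$.
- If $|S\cup I|>k$, go to S1. Otherwise put $x:=x[z',S\cup I]$.

S4: Put $l(v):=x(v)$ for all $v\in\operatorname{supp}^+(x-z')$, and go to S1. □

**Theorem 5.2:** Suppose that IMP($k$) and MIN($k$) can be solved with probability at least $2/3$ using $Q_{\rm I}$ and $Q_{\rm M}$ comparisons, respectively. If $30\lceil\log_2r\rceil\le k\le r$, then MIN($r$) can be solved with probability at least $2/3$ using
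$$\tilde{\mathrm O}\Big(\frac rk\log L\cdot\Big(\frac rk\,Q_{\rm I}+Q_{\rm M}\Big)\Big)$$
comparisons.

*Proof.* If $|R|\le k$, call the algorithm for MIN($k$). Otherwise we may assume $|R|=r$, and we run RANDOM_SCALING. First suppose that the subroutines never err.

In both cases of S2, $\operatorname{def}(z')=D$. By Lemma 3.1 and induction, $x=x[z',R_i]$ at the start of iteration $i$ of S3. So $x=x[z',R]$ in S4, and Lemma 3.2 preserves the invariant $z\le l\le x[z,R]$.

Since $z'\ge l$, step S4 decreases the deficiency of $l$ by at least $D$. In both cases of S2,
$$D\ge\frac{qE}{16\nu r}.$$
Hence S4 is performed $\mathrm O((\nu r/q)\log(nL))=\tilde{\mathrm O}((r/k)\log L)$ times.

We show that each round reaches S4 with probability at least $1/2$. If $\alpha\ge1$, then $g\ge l+8\nu\alpha\chi_R$. By Theorem 3.3 (ii),
$$\Pr[z'\not\ge l]\le re^{-2\nu}\le1/r\le1/4.$$
If $\alpha=0$, then $z'\ge l$ always.

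For the rest of the argument, define $S$ and $I$ at each level $i$ from $x[z',R_i]$, whether or not the round has been abandoned. For every fixed nonempty $R'\subseteq R$ we have $\mathbf E|S[z',R']|\le3q$. This is Theorem 3.3 (i) if $\alpha\ge1$, and it follows from $D\le q$ if $\alpha=0$. The order in S3 is independent of $z'$, so $\mathbf E|S|\le3q$.

An element $v\in R_{i+1}\setminus R_i$ that lies in $I$ belongs to $S[z',R_i+v]$. Given $z'$ and the set $R_i+v$, the element $v$ is uniform in that set. Therefore
$$\mathbf E|I|\le|R_{i+1}\setminus R_i|\cdot\frac{3q}{|R_i|+1}\le3q.$$
By Markov's inequality, $|S\cup I|>k$ at some level with probability at most $\nu\cdot6q/k\le1/5$. So the round reaches S4 with probability at least $1-1/4-1/5>1/2$.

The expected number of rounds is thus $\tilde{\mathrm O}((r/k)\log L)$. We always have $|S|\le k$ in the algorithm. Splitting each $R_{i+1}\setminus R_i$ into sets of size at most $k$, a round needs $\mathrm O(r/k+\nu)$ calls of IMP($k$) and at most $\nu$ calls of MIN($k$).

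Stop after ten times the bound on the expected number of rounds. By majority votes, make the probability of any subroutine error at most $1/10$, at the cost of a factor $\tilde{\mathrm O}(1)$. The total failure probability is at most $1/5$. □

We can now state the main result.

**Theorem 5.3:** Let $f:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ be M-convex. Suppose that we are given a vector in $\operatorname{dom}f$, a bound $L\ge2$ on its $\ell_\infty$-diameter, and a membership test for $\operatorname{dom}f$. Then a randomized polynomial time algorithm finds a minimizer of $f$ with probability at least $2/3$, using
$$\tilde{\mathrm O}\big(n^{27/14}(\log L)^{15/14}\big)$$
evaluations of $f$.

*Proof.* Put $k=\lfloor(n/\log_2L)^{13/14}\rfloor$. If $k<30\lceil\log_2n\rceil$, then $n=\tilde{\mathrm O}(\log L)$, and BASIC meets the bound. Otherwise Theorems 4.6 and 5.2 and Lemma 5.1 solve MIN($n$) with
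$$\tilde{\mathrm O}\big(n^2k^{-1/13}\log L+nk(\log L)^2\big)=\tilde{\mathrm O}\big(n^{27/14}(\log L)^{15/14}\big)$$
comparisons.

All compared vectors lie within $\ell_\infty$-distance $\mathrm O(nL)$ of $x_0$. Each comparison therefore takes at most two evaluations and polynomially many other operations. □

Applying Theorem 5.2 repeatedly lowers the exponent of $n$ further.

**Theorem 5.4:** Let $1\le a<2$, and suppose that IMP($k$) can be solved with probability at least $2/3$ using $\tilde{\mathrm O}(k^a)$ comparisons. Under the assumptions of Theorem 5.3, for every fixed $\varepsilon>0$, a minimizer of $f$ can be found with probability at least $2/3$ using
$$\tilde{\mathrm O}\big(n^{a+\varepsilon}(\log L)^{1+\lceil1/\varepsilon\rceil}\big)$$
evaluations. In particular, this holds for $a=25/13$.

*Proof.* Suppose that MIN($r$) takes $\tilde{\mathrm O}(r^{a+\theta}(\log L)^c)$ comparisons, where $0<\theta\le1$. By Lemma 5.1, this holds with $\theta=c=1$.

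Apply Theorem 5.2 with $k=\lceil r^{1/(1+\theta)}\rceil$. This choice is admissible once $r$ exceeds a constant. We obtain the bound $\tilde{\mathrm O}(r^{a+\theta'}(\log L)^{c+1})$, where
$$\theta'=\frac{(2-a)\theta}{1+\theta}\le\frac\theta{1+\theta}.$$
Thus $1/\theta$ increases by at least one, and $\lceil1/\varepsilon\rceil$ applications suffice. □

For functions closed under scaling, we recover a linear dependence on $\log(L/n)$. We use the proximity theorem of Moriguchi, Murota and Shioura [6, Theorem 3.4] in the following form. If $h$ is M-convex with bounded domain, $0\in\operatorname{dom}h$, and $h(0)\le h(2\chi_v-2\chi_u)$ for all $u,v\in V$, then $h$ has a minimizer $y$ with $\|y\|_\infty\le n-1$.

**Theorem 5.5:** In addition to the assumptions of Theorem 5.3, suppose that $f$ is closed under scaling. For every fixed $\varepsilon>0$, a randomized polynomial time algorithm finds a minimizer of $f$ with probability at least $2/3$, using
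$$\tilde{\mathrm O}\big(n^{25/13+\varepsilon}\log(L/n)\big)$$
evaluations of $f$.

*Proof.* We follow the phases of [6]. Start with $x=x_0$, and with $\alpha$ equal to the least power of two that is at least $\max\{1,L/n\}$. In each phase, find a minimizer $y$ of $h(y)=f(x+\alpha y)$ subject to $\|y\|_\infty\le n$, and put $x:=x+\alpha y$. Stop if $\alpha=1$, and otherwise halve $\alpha$.

Each such $y$ minimizes $h$ globally. In the first phase, the box contains $\operatorname{dom}h$. In a later phase, the previous one guarantees the hypothesis of the proximity theorem.

Each phase minimizes an M-convex function with a known domain of diameter at most $2n$. By Theorem 5.4, this takes $\tilde{\mathrm O}(n^{25/13+\varepsilon})$ evaluations. There are $\mathrm O(\log(L/n))$ phases. Repeating each one $\mathrm O(\log(2\log(L/n)))$ times and keeping the best feasible result makes all of them correct with probability at least $2/3$. □

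Finally, we show that the exponent of $n$ is governed by the $0$–$1$ case.

**Theorem 5.6:** Let $1\le a<2$. Suppose that a randomized polynomial time algorithm minimizes, with probability at least $2/3$ and $\tilde{\mathrm O}(m^a)$ evaluations, every M-convex function whose domain consists of all vectors in $\{0,1\}^m$ with a given sum. Suppose also that it only adds, subtracts and compares function values. Then, under the assumptions of Theorem 5.3, the conclusion of Theorem 5.4 holds with this $a$.

*Proof.* We solve IMP($k$) with $\tilde{\mathrm O}(k^a)$ evaluations. The proofs of Theorems 5.2 and 5.4 then apply with evaluations counted in place of comparisons.

The vectors $[A,Z]$ with $A\subseteq U$ and $Z\subseteq C$ form a translate of a domain of the stated kind. On this set, consider the M-convex function
$$\kappa\delta(y)+f(\pi(y))+\sum_{v\in V}\eta^vy(v).$$
A run of bounded length can compare only finitely many integer combinations of its values. For large $\kappa$ and then small $\eta>0$, all these comparisons are decided lexicographically, and the function orders the set by $\prec$. So we can run the given algorithm symbolically and find the least vector $y=[A,Z]$.

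**Claim 1:** Every row in $A$ is improving for $(x,C)$.

[Proof of Claim 1] Apply (EXC) to $y$, $x$ and $u\in A$. It gives some $t\in Z$. By minimality, $[A-u,Z-t]$ does not precede $y$. Hence $x+\chi_u-\chi_t\prec x$. [End of Proof for Claim 1]

**Claim 2:** The best column of every improving row lies in $Z$.

[Proof of Claim 2] Let $j\notin Z$ be the best column of an improving row $u$, and put $y'=x+\chi_u-\chi_j$. Apply (EXC) to $y$, $y'$ and $j$. It gives an element $t\in Z+u$. The vector $y-\chi_j+\chi_t$ has the form $[A',Z']$, so it does not precede $y$. Hence $y'+\chi_j-\chi_t\prec y'$. The left-hand side is $x$ or $x+\chi_u-\chi_t$, and both are impossible. [End of Proof for Claim 2]

We may therefore report $A$ and continue with $U\setminus A$ and $Z$. Since $|A|=|Z|$, one of these two sets has size at most $k/2$. Splitting the other in half gives two instances of IMP($\lceil k/2\rceil$).

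Each level of this recursion takes $\tilde{\mathrm O}(k^a)$ evaluations, because $a\ge1$. There are $\mathrm O(\log k)$ levels. Majority votes make all calls correct with probability at least $2/3$. □

## 6. Conclusion

When the domain is known and $\log L\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$, randomization allows an M-convex function to be minimized with polynomially fewer evaluations than the $n^2\log(L/n)$ bound for boxes. The algorithms are designed for their asymptotic bounds, and we have not tested them numerically.

We do not claim that $25/13$ is the best exponent. By Theorem 5.6, a better exponent for $0$–$1$ vectors in the same arithmetic model would carry over to large domains. It also remains open whether our bound for general M-convex functions can be made linear in $\log L$, as it is for functions closed under scaling.
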